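# Data-driven multinomial random forest: exact node size conditions for strong universal consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

The data-driven multinomial random forest (DMRF) of Chen, Wang and Lei uses the same samples to choose its splits and to label its leaves. Their strong consistency theorems assume a positive feature density, a continuity condition on the split points, and a node size with $k_n/\log n\to\infty$ and $k_n/n\to0$. We remove the first two assumptions and replace the third by exact conditions. Classification DMRF is strongly consistent for every distribution if and only if $k_n\to\infty$ and $k_n/n\to0$. In regression the minimum leaf size $\ell_n$ also matters. For $0\le\alpha\le1$, strong consistency holds for all distributions with $E[Y^2\log^\alpha(e+Y^2)]<\infty$ if, in addition, $\liminf\ell_n/(\log n)^{1-\alpha}>0$. This condition is necessary when there are at least two features, greedy splits have positive probability, and $\ell_n$ is nondecreasing. Without it, the risk can be unbounded however many trees are averaged.

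## 1. Introduction

A random forest (RF) [1] combines randomized decision trees by voting or averaging. Each tree is built from the labels it later averages, which makes consistency hard to prove. Weak consistency means that the expected risk tends to its smallest possible value. Strong consistency means that the risk, given the training set, does so with probability one. Either property is called universal if it holds for all distributions.

Chen, Wang and Lei [2] introduced DMRF as a variant that stays close to Breiman's algorithm. At each node it either takes the best split or samples a split from softmax distributions of the impurity reductions. Their Theorems 3.1 and 3.2 state strong consistency under three assumptions:

- $X$ has an almost everywhere positive density on $[0,1]^D$;
- the distribution function of the split points is continuous at the endpoints;
- $k_n/\log n\to\infty$ and $k_n/n\to0$.

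In this paper we determine which of these are needed. The first two can be dropped. The logarithm can be dropped in classification, and in regression whenever $E[Y^2\log(e+Y^2)]<\infty$. If only $EY^2<\infty$ is known, the right leaf size has order $\log n$: any positive multiple suffices, and anything of smaller order fails. We also find the exact trade-off between these two moment conditions.

## 2. Related work

Biau et al. [3] proved consistency for simplified forests and showed that voting preserves the consistency of randomized classifiers. Denil14 [4], Bernoulli RF [5] and Multinomial RF [6] are closer to Breiman's algorithm. They obtain weak consistency by using separate samples for splits and leaf labels. Bladt and Lemvig [7] recently proved almost sure pointwise and uniform consistency for trees with such a separation. They assume a continuous density bounded away from zero, and their explicit node sizes grow faster than $\sqrt n$.

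Without sample separation, the standard tool is the theory of data-dependent partitions, developed by Breiman et al. [8, Chapter 12], Lugosi and Nobel [9] and Nobel [10]; see also [11, 12]. Applied to trees with a minimum leaf size, it requires shrinking cells and leaves much larger than $\log n$. The idea of obtaining distribution-free results from occasional cuts near sample quantiles goes back to Gordon and Olshen [13].

For greedy forests, Scornet et al. [14] and Klusowski and Tian [15] proved consistency in additive models. Blum et al. [16] treated randomized variants under a probabilistic impurity decrease condition. In the other direction, Chetverikov et al. [17] proved that Breiman's forest with one feature and a fixed node size is inconsistent. Our proof that $k_n\to\infty$ is necessary uses the same idea as theirs, namely that all nearby labels can deviate in the same direction.

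The closest work is [2]. Its proof treats the split position as uniformly distributed and, in regression, applies a theorem on fixed partitions to a partition that depends on the labels. We use neither step. Our main new ingredients are a bound on how a DMRF tree separates an arbitrary sample (Lemma 3.2), a moment inequality valid for all trees simultaneously (Lemma 3.6), and a matching counterexample for the DMRF algorithm itself (Theorem 3.3).

Section 3 describes the algorithm and states the results. Section 4 compares them with [2], and Section 5 concludes. All proofs are in the appendix.

## 3. The DMRF algorithm and its consistency

### 3.1 Classification DMRF

Let $\mathcal D_n=\{(X_i,Y_i)\}_{i\le n}$ be the first $n$ terms of an i.i.d. sequence with law $P$, where $X_i\in\mathbb R^D$ and $Y_i\in\{1,\dots,c\}$, $c\ge2$. Let $\mu$ be the law of $X$.

The parameters $q\in(0,1]$, $p\in[0,1)$ and $B_1,B_2\in[0,\infty)$ are fixed. The number of trees $M\ge1$ may depend on $n$ in any way.

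We use two integer size parameters $1\le\ell_n\le k_n$. A node with fewer than $k_n$ samples is not split, and each child must receive at least $\ell_n$ samples. The stopping rule written in [2] corresponds to $\ell_n=1$, while the proofs there use $\ell_n=k_n$. We cover both.

#### 3.1.1 Training sample sampling

Each tree keeps each sample independently with probability $q$, and draws again if it has kept none. Write $S$ for the set of kept indices and $N=|S|$. Let $N(A)$ be the number of $i\in S$ with $X_i\in A$.

#### 3.1.2 Split point training process

The root is $\mathbb R^D$. A sample $i\in S$ in a node $A$ is a *$j$-candidate* if both
$$A^l=A\cap\{x_j\le X_{ij}\}\quad\text{and}\quad A^r=A\cap\{x_j>X_{ij}\}$$
contain at least $\ell_n$ samples. Let $s_j(A)$ be the number of $j$-candidates. The node is a leaf if $N(A)<k_n$ or if it has no candidates. Otherwise it is split as follows.

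① Draw $\lfloor\sqrt D\rfloor$ features uniformly without replacement and discard those with no candidates. Draw again if none remains.

② With probability $p$, take a candidate with the largest impurity reduction among these features. We call this the *greedy step*.

③ Otherwise, score each feature by its largest impurity reduction and rescale the scores linearly to $[0,1]$, with $0/0=0$. Sample a feature with probability proportional to $e^{B_1\cdot\text{score}}$. Then sample one of its candidates in the same way, using their rescaled impurity reductions and $B_2$.

Tied feature values do not occur under the assumptions of [2]. We handle them by counting candidates with multiplicity and by the redraw in ①. Neither convention has any effect when $X$ has a density.

Given everything done before a node $A$ is split,
$$P(\text{a given $j$-candidate is chosen})\ge\frac{\rho}{s_j(A)},\qquad \rho=\frac{(1-p)e^{-B_1-B_2}}{D}.\tag{1}$$
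Indeed, feature $j$ is drawn with probability at least $\lfloor\sqrt D\rfloor/D$, and step ③ is used with probability $1-p$. The two softmax probabilities are at least $e^{-B_1}/\lfloor\sqrt D\rfloor$ and $e^{-B_2}/s_j(A)$.

#### 3.1.3 Leaf node label determination

We identify a tree $T$ with its set of leaves, so $|T|$ is their number. Let $A(x)$ be the leaf containing $x$. For a set $\Gamma$ of labels, put
$$\gamma_\Gamma(x)=\frac1{N(A(x))}\sum_{i\in S:\,X_i\in A(x)}\mathcal I(Y_i\in\Gamma),$$
where $\mathcal I$ is the indicator. The tree predicts a class $y$ that maximizes $\gamma_{\{y\}}(x)$. The forest $g_n$ predicts a class with the most votes.

#### 3.1.4 Strong consistency proof of classification DMRF

We use the consistency notions of [2]. Let $C$ denote the randomness of the algorithm.

**Definition 3.1:** Let $L_n=P(g_n(X,C,\mathcal D_n)\ne Y\mid\mathcal D_n)$ and let $L^*$ be the Bayes risk. The forest is *weakly consistent* if $EL_n\to L^*$, and *strongly consistent* if $L_n\to L^*$ almost surely. It is *universally* so if this holds for every law of $(X,Y)$.

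The first two lemmas hold for any fixed set of $N$ samples, with class labels or real labels. Their expectations are over the splits only.

**Lemma 3.1:** A DMRF tree satisfies
$$E|T|\le1+\frac{12D}{\rho}\cdot\frac{N\log(ek_n)}{k_n}.$$

**Lemma 3.2:** For a half-space $H=\{x:x_j\le t\}$, let $Z_H(A)=\min\{N(A\cap H),N(A\setminus H)\}$. Then
$$E\sum_{A\in T}Z_H(A)\le3N\Big(\frac{k_n}{N}\Big)^{\rho/30}.$$

Lemma 3.1 shows that the tree has $o(N)$ leaves when $k_n\to\infty$, even if single-sample leaves are allowed. Lemma 3.2 takes the place of the usual shrinking diameter condition.

For a class of sets, the shatter coefficient at $m$ is the largest number of subsets that the class cuts out of $m$ points. Let $\mathcal U_r$ be the class of unions of leaves of axis-parallel binary trees with at most $r$ leaves, and let $\mathcal S_r(m)$ be its shatter coefficient.

**Lemma 3.3:** $\mathcal S_r(m)\le\big(8eD(1+m/r)\big)^r$.

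This is an elementary count, related to the recursion of Leboeuf et al. [18]. What matters here is that it costs $\log(m/r)$ per leaf, rather than $\log m$.

**Lemma 3.4:** Let $P_m$ be the empirical measure of $m$ i.i.d. points with law $P$, and let $\mathcal A$ be a class of sets with shatter coefficient $\mathcal S$. For every $\varepsilon>0$,
$$P\Big(\sup_{U\in\mathcal A}|P_m(U)-P(U)|>\varepsilon\Big)\le8\mathcal S(m)e^{-m\varepsilon^2/32},\tag{2}$$
$$P\Big(\exists U\in\mathcal A:\ P(U)-P_m(U)>\varepsilon\sqrt{P(U)}\Big)\le4\mathcal S(2m)e^{-m\varepsilon^2/4}.\tag{3}$$

These are the Vapnik–Chervonenkis inequalities, in the forms given in [11, Theorem 12.5] and [19]. For our classes, measurability follows by approximating thresholds from above by rationals.

**Lemma 3.5:** Assume $k_n\to\infty$ and $k_n/n\to0$. For every law on $\mathbb R^D\times\mathbb R$ and every Borel set $\Gamma$, with $\eta_\Gamma(x)=P(Y\in\Gamma\mid X=x)$,
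$$E\Big[\int|\gamma_\Gamma-\eta_\Gamma|\,d\mu\ \Big|\ \mathcal D_n\Big]\to0\quad\text{almost surely.}$$

These lemmas lead to our first theorem.

**Theorem 3.1:** For classification DMRF the following are equivalent:

(a) it is strongly universally consistent;

(b) it is weakly universally consistent;

(c) $k_n\to\infty$ and $k_n/n\to0$.

### 3.2 Regression DMRF

#### 3.2.1 Regression DMRF algorithm

Now $Y$ is real. A tree predicts the mean label in $A(x)$, and the forest $f_n$ averages its trees. Let $\mathrm{MSE}(A)$ be the empirical variance of the labels in $A$. The splitting criterion of [2] is
$$I=\mathrm{MSE}(A)-\mathrm{MSE}(A^l)-\mathrm{MSE}(A^r).\tag{4}$$
The usual CART criterion is
$$I=\mathrm{MSE}(A)-\frac{N(A^l)}{N(A)}\mathrm{MSE}(A^l)-\frac{N(A^r)}{N(A)}\mathrm{MSE}(A^r).\tag{5}$$
All our results hold for both. Neither labels nor predictions are truncated.

#### 3.2.2 Strong consistency proof of regression DMRF

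**Definition 3.2:** Let $f(x)=E[Y\mid X=x]$ and
$$R(f_n\mid\mathcal D_n)=E\big[(f_n(X,C,\mathcal D_n)-f(X))^2\mid\mathcal D_n\big].$$
The forest is *strongly consistent* if $R(f_n\mid\mathcal D_n)\to0$ almost surely.

For $\alpha\in[0,1]$, put $\psi_\alpha(v)=v\log^\alpha(e+v)$. Let $\mathcal P_\alpha$ be the set of all laws on $\mathbb R^D\times\mathbb R$ with $E\psi_\alpha(Y^2)<\infty$. Strong consistency on $\mathcal P_0$ is *strong universal consistency*.

A leaf with $o(\log n)$ samples can have a true mass far above its empirical mass, and the tree may put the largest labels in exactly such leaves. The next lemma bounds the resulting error.

**Lemma 3.6:** There is a constant $K_D$, depending only on $D$, such that $N$ i.i.d. points with law $\mu$ have the following property with probability at least $1-N^{-3}$. For every axis-parallel tree $T$ with at least $\ell\ge1$ points in each leaf, and all real numbers $\xi_1,\dots,\xi_N$ with leaf means $\bar\xi_A$,
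$$\sum_{A\in T}\mu(A)\bar\xi_A^{\,2}\le K_D\bigg[\Big(1+\frac{\log^{1-\alpha}(eN)}{\ell}\Big)\frac1N\sum_{i=1}^N\psi_\alpha(\xi_i^2)+\Big(\frac{|T|}N\Big)^{1/4}\bigg].$$

**Theorem 3.2:** Let $\alpha\in[0,1]$. Regression DMRF is strongly consistent for every law in $\mathcal P_\alpha$ if
$$k_n\to\infty,\qquad \frac{k_n}n\to0,\qquad\liminf_{n\to\infty}\frac{\ell_n}{(\log n)^{1-\alpha}}>0.\tag{6}$$
The first two conditions are necessary, even if only bounded labels are considered.

For $\alpha=1$ the third condition always holds. For $\alpha<1$ it cannot be weakened.

**Theorem 3.3:** Let $D\ge2$, $0<p<1$ and $0\le\alpha<1$. Suppose that $k_n/n\to0$, that $\ell_n$ is nondecreasing, and that $\liminf\ell_n/(\log n)^{1-\alpha}=0$. Then there is a law in $\mathcal P_\alpha$, with $X\in[0,1]^D$, for which
$$P\Big(\limsup_{n\to\infty}R(f_n\mid\mathcal D_n)=\infty\Big)\ge\frac18.$$
Consequently, for $D\ge2$, $0<p<1$ and nondecreasing $\ell_n$, condition (6) is necessary and sufficient for strong consistency on $\mathcal P_\alpha$.

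The counterexample contains many atoms with mass of order $(\log n)/n$, so the sample misses one of them. A single outlying label makes the greedy threshold move across these atoms as $n$ grows. At some sample size the threshold reaches the missed atom, and the next greedy split puts that atom in a leaf of very large labels.

## 4. Results and discussion

### 4.1 Comparison with the earlier theorems

Table 1 compares the results for $\ell_n=k_n$, the case used in the proofs of [2]. Every row also requires $k_n/n\to0$.

Table 1 Conditions for strong consistency of DMRF

| Result | Law of $X$ | Labels | Growth of $k_n$ | Necessary? |
|---|---|---|---|---|
| [2] | positive density on $[0,1]^D$, with a split point condition | classes, or $EY^2<\infty$ | $k_n/\log n\to\infty$ | no |
| Theorem 3.1 | arbitrary | classes | $k_n\to\infty$ | yes |
| Theorem 3.2 | arbitrary | $\mathcal P_1$ | $k_n\to\infty$ | yes |
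| Theorems 3.2, 3.3 | arbitrary | $\mathcal P_\alpha$, $0\le\alpha<1$ | $\liminf k_n/(\log n)^{1-\alpha}>0$ | yes, in the setting of Theorem 3.3 |

The two stopping rules have the same consistency conditions in classification, but not in regression. Take $\ell_n=1$, $D\ge2$ and $p>0$. Then no choice of $k_n$ gives strong consistency on $\mathcal P_\alpha$ for any $\alpha<1$, whereas $k_n\to\infty$ and $k_n/n\to0$ give it on $\mathcal P_1$.

The necessity statements concern consistency over a whole class of laws. Our counterexamples have no density when $D\ge2$, so they do not contradict the theorems of [2].

### 4.2 The effect of $p$, $B_1$, $B_2$

The sufficiency proofs use the split rule only through (1), so they apply to any impurity criterion. They also allow $p$, $B_1$ and $B_2$ to depend on $n$, because $\rho=\rho_n$ enters only through Lemmas 3.1 and 3.2. Using in addition $|T|\le N/\ell_n$, the two conditions on $k_n$ are then replaced by
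$$\rho_n\log\frac n{k_n}\to\infty,\qquad\min\Big\{\frac1{\ell_n},\frac{\log(ek_n)}{\rho_nk_n}\Big\}\to0.$$
For example, let $\ell_n=k_n\to\infty$ and fix $B_1,B_2$. The probability $p_n$ of making Breiman's greedy split may tend to one, provided $(1-p_n)\log(n/k_n)\to\infty$.

## 5. Conclusions and future works

This paper establishes three facts about DMRF.

① In classification, $k_n\to\infty$ and $k_n/n\to0$ characterize both weak and strong universal consistency.

② In regression, the same conditions characterize strong consistency under $E[Y^2\log(e+Y^2)]<\infty$, with no assumption on the features.

③ With only a $\log^\alpha$ moment factor, $0\le\alpha<1$, the minimum leaf size must in general have order at least $(\log n)^{1-\alpha}$, and this order suffices.

We have not settled whether the condition in ③ is necessary when $D=1$ or $p=0$, or when only weak consistency is required.

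## Appendix

Throughout, $k=k_n$ and $\ell=\ell_n$ unless stated otherwise.

Call a $j$-candidate of $A$ *central* if at most $2s_j(A)/3$ of the $j$-candidates have a strictly smaller $j$-th coordinate, and at most $2s_j(A)/3$ have a strictly larger one. In a sorted list of $s$ candidates, every position in $[s/3,\,2s/3+1]$ is central, so at least $s/3$ candidates are central. We use three facts.

**(F1)** If $A$ is split and $s_j(A)>0$, a central $j$-candidate is chosen with conditional probability at least $\rho/3$. This follows from (1).

**(F2)** For every split and every $j$, $s_j(A^l)+s_j(A^r)\le s_j(A)$. Indeed, a candidate of a child is also a candidate of its parent.

**(F3)** After a central split on feature $j$, each child has $s_j\le2s_j(A)/3$. Indeed, the $j$-candidates of the left child lie strictly below the threshold, and those of the right child lie strictly above it.

### The proof of Lemma 3.1:

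Fix $j$ and an integer $t\ge0$. Consider the nodes that are split centrally on feature $j$ and satisfy $(3/2)^t\le s_j<(3/2)^{t+1}$. By (F2) and (F3), none of them descends from another, so they are disjoint. Each contains at least $\max\{k,(3/2)^t\}$ samples. The total number of central splits is therefore at most
$$D\sum_{t\ge0}\frac N{\max\{k,(3/2)^t\}}\le\frac{DN}k\Big(\frac{\log k}{\log(3/2)}+4\Big)\le\frac{4DN\log(ek)}k.\tag{7}$$
By (F1), its expectation is at least $(\rho/3)E(|T|-1)$. □

### The proof of Lemma 3.2:

Write $Z=Z_H$, $\beta=\rho/30$, and
$$V(A)=(s_j(A)+Z(A))\,\mathcal I(Z(A)>0).$$
Every split satisfies $Z(A^l)+Z(A^r)\le Z(A)$. With (F2), this gives $V(A^l)+V(A^r)\le V(A)$.

We show by induction on $N(A)$ that, given the construction up to $A$,
$$E\sum_{A'\in T,\ A'\subset A}Z(A')\le(3k)^\beta V(A)^{1-\beta}.\tag{8}$$
If $V(A)\le3k$, the sum is at most $Z(A)\le V(A)$, and (8) holds.

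Suppose $V(A)>3k$. We always have $Z(A)\le s_j(A)+\ell$, because if $Z(A)\ge\ell$, then all samples in $A\cap H$ except possibly the lowest $\ell-1$ are $j$-candidates. Hence $s_j(A)>k\ge\ell$ and $s_j(A)\ge V(A)/3$. In particular, $A$ is split.

If the split is central on feature $j$, one child lies entirely on one side of $H$ and has $V=0$. By (F3), the other has
$$V\le V(A)-s_j(A)/3\le\tfrac89V(A).$$
So (F1) gives $E[V(A^l)+V(A^r)]\le(1-\rho/27)V(A)$. By concavity,
$$E\big[V(A^l)^{1-\beta}+V(A^r)^{1-\beta}\big]\le2^\beta(1-\rho/27)^{1-\beta}V(A)^{1-\beta}\le V(A)^{1-\beta},$$
since $\beta\log2\le(1-\beta)\rho/27$. The induction hypothesis for the two children now gives (8). At the root $V\le2N$, and the lemma follows. □

### The proof of Lemma 3.3:

By allowing empty leaves, we may assume that there are exactly $r$ leaves. There are at most $4^r$ tree shapes and $D^r$ assignments of features to internal nodes. There are $\binom{m+r-1}{r-1}\le(e(1+m/r))^r$ possible lists of leaf sizes.

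These choices determine the partition of the $m$ points. The leaf sizes determine how many points go left at each node. The sets $\{x_j\le t\}$ are nested in $t$, so this number determines which points go left. Finally, there are $2^r$ unions of leaves. □

### The proof of Lemma 3.5:

Call nonnegative random variables $W_n$ *negligible* if $E[W_n\mid\mathcal D_n]\to0$ almost surely. If $\sum_nP(F_n)<\infty$, then $\mathcal I(F_n)$ is negligible, because $\sum_nP(F_n\mid\mathcal D_n)$ has finite expectation. Chernoff's bound gives $P(N<qn/2)\le e^{-qn/8}$. By Lemmas 3.1 and 3.2, the bounded variables
$$\frac{|T|}N\qquad\text{and}\qquad\frac1N\sum_{A\in T}Z_H(A)\tag{9}$$
are therefore negligible, for each fixed $H$.

Let $P_S$ be the empirical measure of the kept samples. Given $S$, these samples are i.i.d. with law $P$. For a fixed Borel set $F\subset\mathbb R^D\times\mathbb R$, put
$$\Delta(F)=\sum_{A\in T}\big|(P_S-P)(F\cap(A\times\mathbb R))\big|\le2.$$
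We claim that $\Delta(F)$ is negligible. Given $\varepsilon>0$, choose $\delta>0$ with $\delta\log(8eD(1+1/\delta))\le\varepsilon^2/64$. If $|T|\le\delta N$, grouping the positive and the negative terms gives
$$\Delta(F)\le2\sup_{U\in\mathcal U_{\lfloor\delta N\rfloor}}\big|(P_S-P)(F\cap(U\times\mathbb R))\big|.$$
By Lemma 3.3 and (2), given $S$, the supremum exceeds $\varepsilon$ with probability at most $8e^{-N\varepsilon^2/64}$. For $N\ge qn/2$ this is summable in $n$. Also, $\mathcal I(|T|>\delta N)$ is negligible by (9). Thus $\limsup E[\Delta(F)\mid\mathcal D_n]\le2\varepsilon$ almost surely, which proves the claim.

Write $\eta=\eta_\Gamma$, and let $\|\cdot\|$ be the norm of $L^1(\mu)$. Let $\bar\eta$ be the function equal on each leaf to the $\mu$-average of $\eta$ there. For $x\in A$ we have $\gamma_\Gamma(x)P_S(A\times\mathbb R)=P_S(A\times\Gamma)$. Since $0\le\gamma_\Gamma\le1$, it follows that
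$$\|\gamma_\Gamma-\bar\eta\|\le\Delta(\mathbb R^D\times\mathbb R)+\Delta(\mathbb R^D\times\Gamma).\tag{10}$$

It remains to bound $\|\bar\eta-\eta\|$. Coordinate half-spaces generate the Borel sets. So for any $\varepsilon>0$ there are finitely many of them, $H_1,\dots,H_J$, and a $[0,1]$-valued function $g$ of their indicators, with $\|\eta-g\|\le\varepsilon$.

In each leaf $A$, choose for each $H_i$ the side with the larger $\mu$-mass. The function $g$ is constant on the intersection of $A$ with these sides. Let $g_T$ equal that constant on $A$, or zero if the intersection is empty. Then
$$\begin{aligned}\|g-g_T\|&\le\sum_{i\le J}\sum_{A\in T}\min\{\mu(A\cap H_i),\mu(A\setminus H_i)\}\\&\le\sum_{i\le J}\Big[\frac1N\sum_{A\in T}Z_{H_i}(A)+\Delta(H_i\times\mathbb R)+\Delta(H_i^c\times\mathbb R)\Big],\end{aligned}$$
which is negligible. Averaging over leaves is a contraction in $L^1(\mu)$ and fixes $g_T$. Hence
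$$\|\bar\eta-\eta\|\le2\|\eta-g_T\|\le2\varepsilon+2\|g-g_T\|.$$
Combine this with (10) and let $\varepsilon\to0$ along a sequence. □

### The proof of Theorem 3.1:

**(c) implies (a).** Let $d(x,y)=\max_{y'}\eta_{\{y'\}}(x)-\eta_{\{y\}}(x)$, so that $L_n-L^*=E[d(X,g_n(X))\mid\mathcal D_n]$. The prediction $\hat y(x)$ of one tree satisfies
$$d(x,\hat y(x))\le\sum_y|\gamma_{\{y\}}(x)-\eta_{\{y\}}(x)|.$$
The winning class receives at least $M/c$ votes. Hence $d(x,g_n(x))$ is at most $c$ times the average of $d(x,\hat y(x))$ over the trees. The trees have the same law given $\mathcal D_n$, so Lemma 3.5 gives (a).

**(a) implies (b)** by bounded convergence.

**(b) implies (c).** We give two examples with labels in $\{1,2\}$. For later use, we also follow the regression forest on them.

*Suppose $k_n\le K$ along a subsequence.* Let $X$ be uniform on the diagonal of $[0,1]^D$, and let $Y$ be independent of $X$ with $P(Y=2)=1/3$. Each leaf meets the diagonal in an interval and has fewer than $2K$ samples. Choose $m$ with $P(\mathrm{Bin}(m,q)<2K)\le1/8$.

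With probability tending to $3^{-2m}$, the $m$ nearest samples on each side of the test point all have label 2. In that case, with conditional probability at least $3/4$, a tree keeps at least $2K$ of them on each side. Its leaf at the test point then contains only label 2. By Markov's inequality, this holds for more than half of the trees with conditional probability at least $1/2$.

The classification forest then predicts 2, although the Bayes class is 1. The regression forest predicts at least $3/2$, although $f=4/3$. So neither expected excess risk tends to zero.

*Suppose $k_n\ge\varepsilon n$ along a subsequence.* Put $2J$ atoms in order on the diagonal. Odd atoms have mass $3/(4J)$ and label 1. Even atoms have mass $1/(4J)$ and label 2. With probability tending to one, all atom frequencies in $S$ are within $10\%$ of these masses.

On this event every positive $s_j(A)$ lies in $[N/(5J),N]$. So at most $\log_{3/2}(5J)+2$ values of $t$ contribute to the count in (7), each with at most $1/\varepsilon$ nodes per feature. Fixing $J$ large, we obtain, given such a sample,
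$$E|T|\le1+\frac{3D}{\rho\varepsilon}\big(\log_{3/2}(5J)+2\big)\le\frac J8.$$

A leaf with $r\ge2$ even atoms has at least $r-1$ odd atoms. Label 1 is then its strict majority, because $2.7(r-1)>1.1r$. Thus label 1 is the strict leaf majority at all but at most $|T|$ even atoms.

By Markov's inequality, at a uniformly chosen even atom this holds for more than half of the trees with probability at least $3/4-o(1)$. The classification forest then errs, and the regression forest predicts at most $7/4$. The even atoms have total mass $1/4$, so again neither expected excess risk tends to zero. □

### The proof of Lemma 3.6:

First, a union of $r$ leaves of any tree, however large, belongs to $\mathcal U_{(2D+1)r}$. To see this, keep only the $r-1$ splits that have a selected leaf below both children. They form a tree with $r$ cells, each containing exactly one selected leaf. That leaf is a box, so at most $2D$ further splits cut it out of its cell.

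Put $\varphi(r)=r\log(eN/r)$ and $\varphi(0)=0$. This function increases on $[0,N]$. For each $r\le N$, apply (3) to $\mathcal U_{(2D+1)r}$ with
$$N\varepsilon_r^2=4\log\big(4N^4\mathcal S_{(2D+1)r}(2N)\big).$$
The total failure probability is at most $N^{-3}$. By Lemma 3.3 and $\varphi(r)\ge\log(eN)$, we have $N\varepsilon_r^2\le K\varphi(r)$, where $K$ depends only on $D$. Since $\varepsilon\sqrt u\le(u+\varepsilon^2)/2$, outside the failure event
$$N\mu(U)\le2N(U)+K\varphi(r)\tag{11}$$
for every $r\le N$ and every union $U$ of $r$ leaves of any tree.

Order the leaves $A_1,A_2,\dots$ of $T$ so that $v_r=\bar\xi_{A_r}^{\,2}$ is nonincreasing, and set $v_{|T|+1}=0$. Summation by parts, (11), and $\varphi(r)-\varphi(r-1)\le\log(eN/r)$ give
$$\begin{aligned}N\sum_r\mu(A_r)v_r&=\sum_r(v_r-v_{r+1})\,N\mu(A_1\cup\dots\cup A_r)\\&\le2\sum_rN(A_r)v_r+K\sum_rv_r\log\frac{eN}r.\end{aligned}\tag{12}$$
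By Jensen's inequality, $\sum_rN(A_r)v_r\le\sum_i\xi_i^2\le\sum_i\psi_\alpha(\xi_i^2)$.

For the last sum in (12), we use that for $v\ge0$ and $1\le u\le eN$,
$$v\log u\le2\log^{1-\alpha}(eN)\,\psi_\alpha(v)+2u^{3/4}.\tag{13}$$
If $u\le v^2$, this follows from $\log u\le\min\{\log(eN),2\log(e+v)\}$. Otherwise it follows from $v<\sqrt u$ and $\log u\le2u^{1/4}$.

The function $\psi_\alpha$ is increasing. It is also convex, since with $G=\log(e+v)\ge1$,
$$\psi_\alpha''(v)=\frac{\alpha G^{\alpha-1}}{e+v}\Big[2-\frac v{e+v}-\frac{(1-\alpha)v}{(e+v)G}\Big]\ge0.$$
Jensen's inequality in each leaf therefore gives $\sum_r\psi_\alpha(v_r)\le\ell^{-1}\sum_i\psi_\alpha(\xi_i^2)$. Finally,
$$\sum_{r\le|T|}2(eN/r)^{3/4}\le17N(|T|/N)^{1/4}.$$
Insert (13) with $u=eN/r$ into (12) and divide by $N$. □

### The proof of Theorem 3.2:

By Jensen's inequality it suffices to treat one tree. For a function $W$ of the label, let $T[W]$ be the function equal on each leaf to the mean of the $W_i$ there. The tree itself is always grown from the original labels.

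Fix $\varepsilon>0$. By dominated convergence we can write $Y=Y'+\xi$, where $Y'$ is a function of $Y$ with finitely many values and $E\psi_\alpha(\xi^2)\le\varepsilon$. Put $\tilde f(x)=E[Y'\mid X=x]$. Since $\int(f-\tilde f)^2d\mu\le E\xi^2\le\varepsilon$,
$$\int(T[Y]-f)^2d\mu\le3\int(T[Y']-\tilde f)^2d\mu+3\int T[\xi]^2d\mu+3\varepsilon.$$
The function $T[Y']-\tilde f$ is bounded, and is a fixed finite linear combination of functions $\gamma_\Gamma-\eta_\Gamma$. By Lemma 3.5, the first integral on the right is negligible.

Let $G_n$ be the event that $N\ge qn/2$ and that the kept samples have the property in Lemma 3.6. Then $\sum_nnP(G_n^c)<\infty$, so $nP(G_n^c\mid\mathcal D_n)\to0$ almost surely. We always have $T[\xi]^2\le\sum_{i\le n}\xi_i^2$, and this sum is $O(n)$ almost surely. Hence $\mathcal I(G_n^c)\int T[\xi]^2d\mu$ is negligible.

On $G_n$, for large $n$, every leaf has at least $\ell_n$ samples. Lemma 3.6 and (6) give
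$$\int T[\xi]^2d\mu\le K'\Big[\frac1n\sum_{i\le n}\psi_\alpha(\xi_i^2)+\Big(\frac{|T|}N\Big)^{1/4}\Big],$$
where $K'$ does not depend on $n$ or $\varepsilon$. The last term is negligible by (9) and Jensen's inequality. By the strong law of large numbers,
$$\limsup_nR(f_n\mid\mathcal D_n)\le3(K'+1)\varepsilon\quad\text{almost surely.}$$
Letting $\varepsilon\to0$ proves sufficiency.

For bounded labels, strong consistency implies that the expected risk tends to zero. The two examples in the proof of Theorem 3.1 therefore show that $k_n\to\infty$ and $k_n/n\to0$ are necessary. □

### The proof of Theorem 3.3:

All labels will be nonnegative, and features $3,\dots,D$ will be copies of feature 1. We first build a block that causes a large error at some sample size between $\nu$ and $2\nu$. We then join infinitely many blocks.

**Step 1: one block.** Fix $w,w'\in(0,1/2]$. Since $\ell_n$ is nondecreasing, there is a sequence of integers $\nu\to\infty$ along which
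$$\omega=\big((\log\nu)^{1-\alpha}/\ell_{2\nu}\big)^{1/3}\to\infty.$$
Limits below are along this sequence. Implied constants may depend on $q$, $w$ and $w'$. Put
$$\lambda=\omega\ell_{2\nu},\qquad b^2=\frac{\omega\nu}{\log\nu},\qquad J=\lfloor\nu^{1/10}\rfloor,\qquad\theta_s=1+\frac sJ\quad(1\le s\le J).$$
For large $\nu$ we have $\lambda\le\log\nu$, $b^2\le\nu$, and $\lambda b^2(\log\nu)^\alpha=\nu/\omega$. Set

- $y=(2q\nu^{1/3})^{1/2}$ and $u_s=\sqrt{\theta_s}$ for criterion (4);
- $y=2q\nu^{1/3}$ and $u_s=(3+\theta_s)/2$ for criterion (5).

Let $Q$ be the measure of total mass $w$ given in Table 2.

Table 2 The atoms of one block

| Point | $x_1$ | $x_2$ | Label | Mass |
|---|---|---|---|---|
| $a$ | $1/(J+2)$ | $0$ | $0$ | $\nu^{-2/3}$ |
| $a$ | $1/(J+2)$ | $0$ | $y$ | $1/\nu$ |
| $z_s$, $1\le s\le J$ | $(s+1)/(J+2)$ | $1-s/(J+1)$ | $u_s$ | $(\log\nu)/(40\nu)$ each |
| $d$ | $1$ | $0$ | $3$ | the remainder, $w-o(1)$ |
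| $h$ | $1$ | $1$ | $b$ | $\lambda/\nu$ |

The labels $y$ and $b$ contribute $o(1)$ to the $\psi_\alpha$ moment, and all other labels are at most 3. So for large $\nu$,
$$\int\psi_\alpha(Y^2)\,dQ\le30w,\qquad Q(x_1=1)\ge w/2.\tag{14}$$

Let $P$ be any law that agrees with $Q$ on $\{0<x_1\le1\}$ and satisfies $P(x_1=0)\ge w'$ and $P(x_1>1)\le\nu^{-2}$. We claim that for each $K$ and all large $\nu$, uniformly over such $P$,
$$P\Big(\max_{\nu\le n\le2\nu}R(f_n\mid\mathcal D_n)\ge K\Big)\ge\frac18.\tag{15}$$

**Step 2: the training set.** Consider the following events.

(i) The pair $(a,y)$ occurs exactly once in $\mathcal D_{2\nu}$, and this occurrence is in $\mathcal D_\nu$.

(ii) Some $z_r$ does not occur in $\mathcal D_{2\nu}$, and at most $\nu^{1/9}$ samples of $\mathcal D_{2\nu}$ lie in $\{z_1,\dots,z_J\}$.

(iii) For all $n\le2\nu$, the number of occurrences of $(a,0)$ in $\mathcal D_n$ is within $\nu^{1/5}$ of $n\nu^{-2/3}$.

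(iv) $\mathcal D_\nu$ has at least $\lambda/2$ samples at $h$, at least $w\nu/2$ at $d$, and at least $w'\nu/2$ with $x_1=0$. Also, $\mathcal D_{2\nu}$ has at most $3\lambda$ samples at $h$ and none with $x_1>1$.

Event (i) has probability tending to $e^{-2}>1/8$. The others have probability tending to one, for the following reasons.

For (ii), the number of missing $z_s$ has mean $(1+o(1))\nu^{1/20}$. Its variance is at most its mean, because the absence events are pairwise negatively correlated. The number of samples at the $z_s$ has mean $J(\log\nu)/20=o(\nu^{1/9})$. Event (iii) follows from Kolmogorov's maximal inequality. Event (iv) follows from Chebyshev's inequality and a union bound.

Assume (i)–(iv), take $r$ as in (ii), and put
$$n=\lfloor2\nu/\theta_r\rfloor\in[\nu,2\nu].$$
Fix this $\mathcal D_n$. By Chebyshev's inequality, with probability at least $q/2$ a tree keeps:

- the sample $(a,y)$;
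- $2q\nu^{1/3}/\theta_r+O(\nu^{1/5})$ samples at $a$;
- at least $q\lambda/4$ samples at $h$, at least $qw\nu/4$ at $d$, and at least $qw'\nu/4$ with $x_1=0$.

Fix such an $S$. For large $\nu$, each of the four groups in the last two items has at least $\ell_n$ samples, and the group at $d$ has at least $k_n$. All three splits described next are therefore allowed.

**Step 3: the first two splits.** By (1), the root is split on feature 1 at threshold 0 with probability at least $\rho qw'/8$. Its right child then holds exactly the samples from $Q$.

Since $\lfloor\sqrt D\rfloor\le D/2$, this child takes the greedy step without feature 2 with probability at least $p/2$. We show that the resulting split sends to the left exactly the samples at $a$ and at the $z_s$ with $s<r$.

Start with the samples at $a$ on the left. Move the samples at the $z_s$ from right to left one at a time, in increasing order of $s$. Every candidate partition appears in this sequence.

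Consider the move of a sample with label $u_s$. Let $m,\bar y_l,\sigma_l^2$ be the size, mean and variance of the left side before the move. Let $m',\bar y',\sigma'^2$ be those of the right side after it. Uniformly over all moves,
$$m=\frac{2q\nu^{1/3}}{\theta_r}\big(1+O(\nu^{-1/8})\big),\quad m'\ge\frac{qw\nu}4,\quad\bar y'=3+O(\nu^{-1/8}),\quad\sigma'^2=O(1).$$
The last two estimates use $\lambda b\le\sqrt\nu\log\nu$ and $\lambda b^2\le\nu$.

Criterion (4) minimizes the sum of the two variances. The move changes this sum by
$$\frac1{m+1}\Big[\frac m{m+1}(u_s-\bar y_l)^2-\sigma_l^2\Big]-\frac1{m'+1}\Big[\frac{m'}{m'+1}(u_s-\bar y')^2-\sigma'^2\Big].$$
Here $\bar y_l=O(\nu^{-1/6})$ and $\sigma_l^2=y^2/m+O(\nu^{-1/8})=\theta_r+O(\nu^{-1/8})$. The change therefore equals
$$\frac{\theta_s-\theta_r+O(\nu^{-1/8})}{m+1}.$$

Criterion (5) minimizes the total sum of squared deviations. Now $\bar y_l=\theta_r+O(\nu^{-1/8})$, and the change is
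$$\frac m{m+1}(u_s-\bar y_l)^2-\frac{m'}{m'+1}(u_s-\bar y')^2=(3-\theta_r)(\theta_s-\theta_r)+O(\nu^{-1/8}),$$
where $3-\theta_r\ge1$.

No sample has $s=r$, and $|\theta_s-\theta_r|\ge\nu^{-1/10}$ for $s\ne r$. For both criteria, the objective thus strictly decreases while $s<r$ and strictly increases once $s>r$. This identifies the greedy split.

Its threshold is a sample value below the first coordinate of $z_r$. So the right child contains the point $z_r$, and its samples are those at $d$, at $h$, and at the $z_s$ with $s>r$.

**Step 4: the third split.** With probability at least $p/D$, this right child takes the greedy step with feature 2 available. Feature 2, and no other, can separate the samples at $h$ from all the rest.

That split has total squared deviation at most $9\nu^{1/9}$ and variance sum $O(\nu^{-8/9})$. Any other split puts a label $b$ and a label at most 3 in the same child. Its total squared deviation is at least $(b-3)^2/2\ge\nu/(4\log\nu)$, and its variance sum is at least $1/(8\log\nu)$. Both criteria therefore isolate $h$.

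The threshold is the largest second coordinate among the other samples of the node, which is below that of $z_r$. The new right child thus contains the point $z_r$ and only samples at $h$. It has no candidates, so it is a leaf, and it predicts $b$ at $z_r$.

Altogether, given $\mathcal D_n$, each tree predicts $b$ at $z_r$ with probability at least
$$\kappa=\frac q2\cdot\frac{\rho qw'}8\cdot\frac p2\cdot\frac pD>0,$$
which does not depend on $\nu$. All predictions are nonnegative, so $E[f_n(z_r)\mid\mathcal D_n]\ge\kappa b$ for every $M$. Since $f(z_r)\le3$, Jensen's inequality gives
$$R(f_n\mid\mathcal D_n)\ge\frac{\log\nu}{40\nu}(\kappa b-3)^2=(1+o(1))\frac{\kappa^2\omega}{40}\to\infty.$$
This proves (15).

**Step 5: joining the blocks.** Set $w_0=1$ and $w_1=1/4$. For $t=1,2,\dots$, use the construction with $w=w_t$, $w'=w_{t-1}/2$ and $K=t$. Choose $\nu_t\ge t$ for which (14) and (15) hold, and call the block $Q_t$. Then set
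$$w_{t+1}=\tfrac12\min\{w_t,\nu_t^{-2}\}.$$

Shift feature 1 of $Q_t$, and its copies, by $t-1$. Let $P$ be the sum of the shifted blocks, with the remaining mass, at least $1/2$, placed at $X=0$, $Y=0$. By (14), $P\in\mathcal P_\alpha$. Moreover,
$$P(x_1=t-1)\ge w_{t-1}/2,\qquad P(x_1>t)\le2w_{t+1}\le\nu_t^{-2}.$$

The algorithm is invariant under strictly increasing transformations of the features. So (15) holds for this $P$ with $\nu=\nu_t$ and $K=t$, for every $t$. By the reverse Fatou lemma, infinitely many of these events occur with probability at least $1/8$, and then $\limsup_nR(f_n\mid\mathcal D_n)=\infty$. Applying $x\mapsto x/(1+x)$ to every feature places $X$ in $[0,1]^D$. The final assertion of the theorem follows by combining this with Theorem 3.2. □
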